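# Shallow DeepONets for Burgers' equation after the breaking time

Claude

*Autonomous unpublished manuscript*

*Matching bounds on the logarithm of the network size*

**Contents.** 1 Introduction. 2 Deep operator networks. 3 Mathematical formulations. 4 Size estimates. Appendices A–E. References.

**Abstract**

This paper estimates how large a DeepONet with one hidden layer must be to approximate the solution operator of the periodic Burgers equation with viscosity $0<\kappa\le1$. The initial data range over a ball of mean-zero Lipschitz functions, and the time is fixed and later than their earliest breaking time. The error is the worst-case error in the maximum norm. For all sufficiently small errors $\varepsilon$, the logarithm of the least size equals, up to constant factors,

$$\log(1/\varepsilon)\,\frac{R^{1/2}}{(\log R)^{1/4}},\qquad R=e+\frac{1}{\sqrt\kappa\,\log(1/\varepsilon)}.$$

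The lower bound allows arbitrary weights, continuous activations, linear encoders and continuous trunk functions. As $\kappa\to0$, any fixed improvement on the zero operator takes $\exp(\Theta((\kappa\log(1/\kappa))^{-1/4}))$ neurons, and every algebraic error estimate has a constant of at least $\exp(c\kappa^{-1/2})$. With a second hidden layer in the branch, size polynomial in $1/\kappa$ and $1/\varepsilon$ suffices, even with weights bounded by one.

**Keywords**
Deep operator networks, Burgers' equation, Depth separation, Ridge functions, Lower bounds

**MSC Codes**
41A46, 41A30, 68T07, 35Q53

## 1 Introduction

In this paper, we study how far the approximation theory of deep operator networks (DeepONets) for Burgers' equation carries over to networks with one hidden layer.

Shin et al. (2024) review two results on this subject. The universal approximation theorem of Chen and Chen (1995) uses branch networks with one hidden layer. The algebraic error estimate for Burgers' equation (Theorem 8.7 of the review, from Deng et al., 2022) uses the deep branch networks of Lu et al. (2021), and its constant depends on the viscosity. The benchmark in the review has viscosity $10^{-3}$ and ten hidden layers. We ask what the first architecture can achieve in the setting of the second result. After the breaking time, we give upper and lower bounds on the logarithm of the size that agree up to constants, jointly in the viscosity and the accuracy.

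For the inviscid equation, Lanthaler et al. (2022) proved an algebraic lower bound in the number of trunk functions. Mukherjee and Roy (2023) bounded that number in terms of the amount of training data. Lanthaler and Stuart (2023) proved exponential lower bounds for worst-case operators in smoothness classes. Chen et al. (2023) gave upper bounds for Burgers' equation at short times. We are not aware of an earlier superpolynomial lower bound for shallow DeepONets and this operator.

In finite dimensions, one and two hidden layers were separated by Eldan and Shamir (2016) and Daniely (2017). The preprint arXiv:2612.41251 separates them on a cube, for a constructed target and unrestricted ridge functions. Closest to our problem is the work of Safran et al. (2024) on the maximum of $d$ numbers. They show that mean square accuracy $d^{-cj}$ needs width $d^{j}$, assuming exponentially bounded weights.

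Several of our tools have known sources.

- Maiorov (1999) projected ridge functions onto polynomials, and Martens et al. (2013) applied communication complexity to shallow networks.
- The passage from matrix rank to polynomial degree follows Razborov (2003) and Sherstov (2011). The degree bounds adapt Nisan and Szegedy (1994) and Newman and Rivlin (1976).
- The upper bound uses the sampling argument of Barron (1993). Its polynomials are modelled on approximate inclusion–exclusion (Kahn et al., 1996; Buhrman et al., 1999) and on variable-time amplitude amplification (Ambainis, 2012).

We prove the versions of these tools that we need.

In Section 2, we define the network classes. In Section 3, we describe the solution operator. In Section 4, we state the results. Appendices A and B prove the lower bounds, and Appendices C–E prove the upper bounds.

## 2 Deep operator networks

A DeepONet has the form

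$$\mathcal G_{\mathbb N}(v)(x)=\sum_{i=1}^p b_i^{\mathcal N}(T_mv)\,t_i^{\mathcal N}(x),$$

where $T_mv$ lists the values of $v$ at $m$ equispaced sensors. Its *size* is the total number of nonzero weights and biases of the branch networks $b_i^{\mathcal N}$ and the trunk networks $t_i^{\mathcal N}$. We call it *shallow* if all these networks have one hidden layer. Our lower bounds apply to a larger class.

**Definition 2.1** (Ridge operator). A ridge operator with $N$ terms is a map

$$\mathcal R(v)(x)=e_0(x)+\sum_{i=1}^N\sigma_i(\Lambda_iv)\,e_i(x),$$

where the $\Lambda_i$ are linear functionals and the $\sigma_i$ and $e_i$ are continuous functions.

Suppose the branch networks of a DeepONet have one hidden layer, with a continuous activation and $N$ neurons in total. Then the DeepONet is a ridge operator with $N$ terms, whatever its weights and its continuous trunk functions. This remains true if $T_m$ is replaced by any linear encoder.

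## 3 Mathematical formulations

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and fix $t,M_0,M_1>0$. Define

$$\mathcal S=\Big\{v\in W^{1,\infty}(\mathbb T):\ \|v\|_\infty\le M_0,\ \|v'\|_\infty\le M_1,\ \int_{\mathbb T}v=0\Big\}.$$

For $0<\kappa\le1$, let $\mathcal G_\kappa(v)=u(\cdot,t)$, where

$$u_t+uu_x=\kappa u_{xx},\qquad u(\cdot,0)=v.$$

The earliest time at which inviscid solutions with data in $\mathcal S$ break is $1/M_1$. The *error* of an operator $\mathcal R$ is $\sup_{v\in\mathcal S}\|\mathcal G_\kappa(v)-\mathcal R(v)\|_\infty$. Positive constants $c,C$ depend only on $t,M_0,M_1$ unless stated otherwise.

**The zero operator.** The maximum principle for $u$ and $u_x$ gives $|u|\le M_0$ and $u_x\le M_1/(1+M_1t)$. Since $u$ has mean zero, the zero operator has error at most

$$A=\min\Big\{M_0,\frac{\pi M_1}{1+M_1t}\Big\}.$$

**The Cole–Hopf formula.** We have

$$\mathcal G_\kappa(v)(x)=-\frac1t\,\frac{\int_{\mathbb R}y\,e^{-\Phi(y)/2\kappa}dy}{\int_{\mathbb R}e^{-\Phi(y)/2\kappa}dy},\qquad \Phi(y)=\frac{y^2}{2t}+\int_0^yv(x+s)\,ds.\tag{3.1}$$

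Put $\mathcal K(y)=\sum_{l\in\mathbb Z}e^{-(y+2\pi l)^2/4\kappa t}$ and $g=2\kappa\mathcal K'/\mathcal K$. Folding the integrals onto $\mathbb T$ gives

$$\mathcal G_\kappa(v)(x)=F(z):=\frac{\int_{\mathbb T}g\,e^{z}}{\int_{\mathbb T}e^{z}},\qquad z(y)=\log\mathcal K(y)-\frac1{2\kappa}\int_0^yv(x+s)\,ds.\tag{3.2}$$

The function $e^{y^2/4\kappa t}\mathcal K(y)$ is a sum of exponentials and hence log-convex. Thus $g'\ge-1/t$. As $g$ has mean zero, $|g|\le\pi/t$. It follows that

$$|z|+|z'|\le C/\kappa,\qquad |F(z)-F(\bar z)|\le C\|z-\bar z\|_\infty,\qquad|\partial_x\mathcal G_\kappa(v)|\le C/\kappa.\tag{3.3}$$

## 4 Size estimates

Let $N(\kappa,\varepsilon)$ be the least number of terms of a ridge operator with error at most $\varepsilon$. Let $W(\kappa,\varepsilon)$ be the least size of a shallow ReLU DeepONet with error at most $\varepsilon$. Then $N\le W$. Write

$$\ell=\log\frac1\varepsilon,\qquad R=e+\frac1{\ell\sqrt\kappa},\qquad \Psi(\kappa,\varepsilon)=\frac{\ell\,R^{1/2}}{(\log R)^{1/4}}.$$

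Multiplying $\ell$ by a constant changes $\Psi$ by a bounded factor.

**Theorem 4.1** (Size of shallow DeepONets). *Let $t>1/M_1$. There are $c,C,\varepsilon_0>0$ such that, for all $0<\kappa\le1$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,\Psi(\kappa,\varepsilon)\le\log N(\kappa,\varepsilon)\le\log W(\kappa,\varepsilon)\le C\,\Psi(\kappa,\varepsilon).$$

*The lower bound holds even if accuracy is required only at $x=0$.*

**Theorem 4.2** (Cost of improving on the zero operator). *Let $t>1/M_1$ and fix $\varepsilon\in(0,A)$. For all sufficiently small $\kappa$,*

$$\log N(\kappa,\varepsilon)\asymp\log W(\kappa,\varepsilon)\asymp\big(\kappa\log(1/\kappa)\big)^{-1/4},$$

*with constants that also depend on $\varepsilon$.*

*Proof of Theorems 4.1 and 4.2.* The lower bounds are in Appendix B. Appendix D gives the upper bound of Theorem 4.1, which implies that of Theorem 4.2. □

For small viscosity, the best error with $N$ neurons therefore passes through three regimes.

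1. It stays close to $A$ until $\log N$ is of order $(\kappa\log(1/\kappa))^{-1/4}$.
2. It then decays according to $\log(1/\varepsilon)\asymp(\log N)^2\sqrt{\kappa\log R}$.
3. Once $\log N$ is of order $\kappa^{-1/2}$, the decay is algebraic: $\log(1/\varepsilon)\asymp\log N$.

This identifies the constant in any shallow version of the estimate of Deng et al. (2022).

**Corollary 4.3** (Constants in algebraic estimates). *Let $t>1/M_1$ and $a>0$. Suppose that for every $N\ge1$ some ridge operator with $N$ terms has error at most $C_\kappa N^{-a}$. Then $C_\kappa\ge\exp(c_a\kappa^{-1/2})$ for small $\kappa$, where $c_a>0$. Conversely, there is $a_0>0$ such that shallow ReLU DeepONets of size at most $W$ attain the error $\exp(C\kappa^{-1/2})W^{-a_0}$.*

*Proof.* Choose $\ell$ proportional to $\kappa^{-1/2}$, so that $R$ is a constant large enough that $c\Psi\ge3\ell/a$. Then $N=\lceil e^{2\ell/a}\rceil$ terms cannot reach the error $e^{-\ell}$, and so $C_\kappa\ge e^{\ell}$. For the converse, use $\Psi\le e\ell+\kappa^{-1/2}$, and take the zero operator when $W$ is too small for Theorem 4.1 to apply. □

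The lower bounds depend on both the depth and the time.

**Theorem 4.4** (A second layer, or an earlier time). *Let $0<\kappa\le1$ and $0<\varepsilon\le1/2$.*

*(a) For every $t>0$, some ReLU DeepONet of size at most $(C/\kappa\varepsilon)^C$ has error at most $\varepsilon$. Its branch networks have two hidden layers, its trunk networks have one, and all weights and biases lie in $[-1,1]$.*

*(b) If $t<1/M_1$ and $\kappa\le c\varepsilon^2$, then $W(\kappa,\varepsilon)\le C\varepsilon^{-2}$.*

*Proof.* See Appendix E. □

**Remark 4.5.** For $\varepsilon\le\kappa^4$, and after decreasing $\varepsilon_0$, Theorem 4.1 also holds with the error measured in $L^q(\mathbb T)$, $1\le q<\infty$. Indeed, average a ridge operator over $|x|\le\sqrt\varepsilon$. By (3.3), the result approximates $\mathcal G_\kappa(v)(0)$ to within $C\varepsilon^{1/4}$.

**Remark 4.6.** These are worst-case statements over $\mathcal S$. They do not address training or average errors for Gaussian data. We also leave open the case $t=1/M_1$ and the constant factor in front of $\Psi$.

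## Appendix A Ridge functions and matrices of low rank

A ridge function on $\mathbb R^n$ is a function $\sigma(w\cdot s)$ with $\sigma$ continuous. A product function has the form $\prod_jf_j(s_j)$. Let $S_r$ be the tensor-product Fejér mean of order $r$ on $[-\pi,\pi]^n$.

**Lemma A.1** (Fejér means of ridge functions). *The Fejér mean of any ridge function is a linear combination of at most $2rn+1$ product functions.*

*Proof.* For real $\zeta$, the $l$-th Fourier coefficient of $e^{\zeta s}$ on $[-\pi,\pi]$ is $(-1)^l\sinh(\pi\zeta)/(\pi(\zeta-il))$. Hence its Fejér mean is $\gamma(\zeta)P(\zeta,s)$, where

$$\gamma(\zeta)=\frac{\sinh\pi\zeta}{\pi\zeta\prod_{l=1}^r(\zeta^2+l^2)},$$

extended continuously to $\zeta=0$, and $P$ is a polynomial in $\zeta$ of degree at most $2r$. For fixed $w$ and real $\tau$,

$$S_re^{\tau w\cdot s}=\prod_j\gamma(\tau w_j)\ \prod_jP(\tau w_j,s_j).$$

The second product is a polynomial in $\tau$ of degree at most $2rn$. As $\tau$ varies, these product functions therefore span a space of dimension at most $2rn+1$, and some of them form a basis. Every $\sigma(w\cdot s)$ is a uniform limit on the cube of combinations of the functions $e^{\tau w\cdot s}$. Its Fejér mean thus lies in the same space. □

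Define $\chi(1)=\sqrt3$ and $\chi(0)=-1/\sqrt3$. For $\xi\in[0,1]$, let $\mathbb E_\xi$ denote expectation over $(a,b)\in\{0,1\}^{2k}$ with density

$$\prod_{j=1}^k\Big(1-\frac\xi3\chi(a_j)\chi(b_j)\Big)$$

relative to independent Bernoulli$(1/4)$ coordinates. Under this law, the products $a_jb_j$ are independent Bernoulli$((1-\xi)/16)$ variables.

**Lemma A.2** (From neurons to degree). *Let $f$ on $[-\pi,\pi]^{2k}$ satisfy $|f|\le A$ and be $L$-Lipschitz in the maximum norm, with $L\ge1$. Suppose that a sum of $N+1$ ridge functions approximates $f$ uniformly to within $\varepsilon\le A$. For every $\delta\in(0,1)$ and integer $D\ge1$, there is a polynomial $P$ of degree less than $D$ with*

$$\sup_{0\le\xi\le1}|P(\xi)-\mathbb E_\xi f|\le\varepsilon+\delta+3^{-D}\sqrt{N+1}\,(CkL/\delta)^C.$$

*Proof.* The Fejér kernel has mass at most $C/(r\theta^2)$ outside $[-\theta,\theta]$. Taking $\theta=\delta/2L$, we find $r\le(CkL/\delta)^C$ such that $|S_rf-f|\le\delta$ on $\{0,1\}^{2k}$.

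Let $M(a,b)$ be the Fejér mean of the approximant at these points. Then $|M-f|\le\varepsilon+\delta$. By Lemma A.1, the matrix $M$ has rank at most $(N+1)(4rk+1)$.

The functions $\chi_J(a)=\prod_{j\in J}\chi(a_j)$ form an orthonormal basis for the Bernoulli$(1/4)$ product measure. Expanding the density gives

$$\mathbb E_\xi M=\sum_J(-\xi/3)^{|J|}\widehat M_J,\qquad\widehat M_J=\mathbb E_0[M(a,b)\chi_J(a)\chi_J(b)].$$

The $\widehat M_J$ are the diagonal entries, in this basis, of the integral operator with kernel $M$. So $\sum_J|\widehat M_J|$ is at most its trace norm, which is at most $\sqrt{\operatorname{rank}M}\,\max|M|$. Let $P$ be the sum of the terms with $|J|<D$. □

## Appendix B Proof of the lower bounds

Throughout this appendix, $t>1/M_1$ and $x=0$.

### B.1 Test data

Fix $A'\in(0,A)$. Choose $0<\alpha<\alpha'<tA$ with midpoint $\bar y=tA'$, and note that $\alpha'<\pi$. Constants may depend on these choices.

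Let $v_*$ be the continuous periodic function that equals $-y/t$ on $[-\alpha',\alpha']$ and is affine on $[\alpha',2\pi-\alpha']$. It is odd. By the definition of $A$, it satisfies $\|v_*\|_\infty<M_0$ and $\|v_*'\|_\infty<M_1$. Its potential $\Phi_*$ in (3.1) is even, vanishes on $[-\alpha',\alpha']$, and is at least $(|y|-\alpha')^2/2t$ elsewhere.

Divide $[\alpha,\alpha']$ into $k$ cells of length $h$ with midpoints $y_j$. Put

$$\beta(s)=\sin(4\pi|s|)\,|\sin(4\pi s)|\quad\text{for }|s|\le\tfrac12,\qquad\beta(s)=0\quad\text{otherwise}.$$

This function is even and $C^{1,1}$, and $\beta$ and $-\beta$ have the same distribution. Let $U$ be the periodic extension of

$$\sum_{j=1}^k\Big[d_j\,\beta\Big(\frac{y-y_j}h\Big)+d_0\,\beta\Big(\frac{y+y_j}h\Big)\Big],\qquad|d_0|,\dots,|d_k|\le7.$$

For a small constant $\gamma>0$, independent of $k$, we have

$$v=v_*-\gamma h^2U'\in\mathcal S,\qquad e^{-\Phi/2\kappa}=e^{-\Phi_*/2\kappa}e^{\rho U},\qquad\rho=\frac{\gamma h^2}{2\kappa},\tag{B.1}$$

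and $\Phi(y)\ge cy^2$ for $|y|\ge\pi$.

**Lemma B.1** (Response to the test data). *Let $\ell\ge1$, and let $R=e+1/(\ell\sqrt\kappa)$ be at least a large constant $R_0$. There are an integer $k\asymp\ell R/\sqrt{\log R}$ and an affine map $(a,b)\mapsto v_{a,b}$ from $[-\pi,\pi]^{2k}$ into $\mathcal S$ such that $f(a,b)=\mathcal G_\kappa(v_{a,b})(0)$ is $C/\kappa$-Lipschitz and*

$$\mathbb E_\xi f=-A'+A''\varphi(\xi)+O(e^{-c/\kappa}),\qquad\varphi(\xi)=\mathbb E_\xi\frac1{1+\tau_0\sum_ja_jb_j}.$$

*Here $A''=2A'+O(R^{-2})$ and $\tau_0\ge4/\ell$ do not depend on $\xi$.*

*Proof.* Take $k=\lfloor c(\kappa\log R)^{-1/2}\rfloor$, with $c$ so small that $\rho\ge8\log R$ and $k\le R\ell$. Set $d_0=1$ and $d_j=a_j+b_j-\frac12$. The Lipschitz bound follows from (3.3).

A cell with coefficient $d$ carries the mass $q(d)=h\int_{-1/2}^{1/2}e^{\rho d\beta}$, centered at its midpoint. The function $q$ is even. Since $\beta\ge5/6$ on a set of positive measure,

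$$q(1)\ge ce^{\rho/4}q(\tfrac12),\qquad q(\tfrac32)\ge ce^{\rho/4}q(1),\qquad kq(1)\ge ce^{\rho/4}.$$

For binary $a,b$, the mass of cell $j$ is $q(\frac12)+\Delta a_jb_j$, where $\Delta=q(\frac32)-q(\frac12)$. The region $|y|\ge\pi$ contributes $O(e^{-c/\kappa})$ to (3.1). Hence

$$f(a,b)=-\frac1t\,\frac{P_0+\Delta\sum_ja_jb_jy_j}{Q_0+\Delta\sum_ja_jb_j}+O(e^{-c/\kappa}),$$

where $Q_0=kq(1)+kq(\frac12)+O(1)$ and $P_0=\bar yk\,(q(\frac12)-q(1))$ do not depend on $a,b$. Thus

$$P_0/Q_0=-\bar y+O(R^{-2}),\qquad\tau_0:=\Delta/Q_0\ge cR^2/k\ge4/\ell.$$

The products $a_jb_j$ are exchangeable, so under $\mathbb E_\xi$ each $y_j$ may be replaced by their mean $\bar y$. This gives the formula, with $A''=(\bar y-P_0/Q_0)/t$. □

A ridge operator evaluated at $v_{a,b}$ and $x=0$ is a constant plus $N$ ridge functions of $(a,b)$. If its error is at most $\varepsilon$, Lemma A.2 gives a polynomial $P$ of degree less than $D$ with

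$$\sup_\xi|P(\xi)+A'-A''\varphi(\xi)|\le\varepsilon+\delta+Ce^{-c/\kappa}+3^{-D}\sqrt{N+1}\,(C/\kappa\delta)^C.\tag{B.2}$$

### B.2 Theorem 4.1 when $R\ge R_0$

Take $A'=A/2$ and $\xi=(1+\cos\theta)/2$. Using $1/Q=\int_0^\infty e^{-\tau Q}d\tau$, we find

$$\varphi=\int_0^\infty e^{-\tau}(1-p_\tau+p_\tau\cos\theta)^k\,d\tau=\mathbb E\cos(Z\theta),\qquad p_\tau=\frac{1-e^{-\tau\tau_0}}{32}.$$

Here $\tau$ is a standard exponential variable. Given $\tau$, the variable $Z$ is the position of a symmetric lazy random walk after $k$ steps, each of which moves with probability $p_\tau$.

The de la Vallée Poussin operator $V_D$ has norm at most 3. Its multipliers lie in $[0,1]$, equal one up to frequency $D$, and vanish from frequency $2D$ on. So every polynomial $\widetilde P(\xi)$ of degree less than $D$ satisfies

$$4\sup|\varphi-\widetilde P|\ge(\varphi-V_D\varphi)|_{\theta=0}\ge\mathbb P(|Z|\ge2D).$$

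With probability $e^{-\ell/4}$ we have $\tau\ge\ell/4$, and then $p_\tau\ge1/64$. In that case the walk moves at least $k/128$ times with probability at least $1/2$. By Stirling's formula, a simple random walk with $n$ steps ends at distance at least $j\le n/4$ with probability at least $ce^{-Cj^2/n}$. Taking $D=\lfloor c\sqrt{k\ell}\rfloor$ with $c$ small, we obtain

$$\mathbb P(|Z|\ge2D)\ge c\,e^{-\ell/4}e^{-CD^2/k}\ge c\sqrt\varepsilon.$$

Now put $\delta=\varepsilon$ in (B.2). We have $Ce^{-c/\kappa}\le\varepsilon$ because $R\ge R_0$. For small $\varepsilon_0$, it follows that

$$N+1\ge9^D(c\kappa\varepsilon)^C.$$

Here $D\asymp\Psi$. Also $\log(1/\kappa\varepsilon)\le C(\ell+\log R)$, which is an arbitrarily small fraction of $\Psi$ when $R_0$ is large. Hence $\log N\ge c\Psi$. □

### B.3 Theorem 4.1 when $R\le R_0$

Now $\Psi\asymp\ell$. Use (B.1) with $d_0=0$ and $k=\max\{N+2,\lceil C\kappa^{-1/2}\rceil\}$, so that $\rho\le1$. Let $z_*$ correspond to $v_*$ in (3.2). We can choose $d_1,\dots,d_k$ with $\max|d_j|=1$ that satisfy the $N+1$ linear conditions

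$$\Lambda_i(U')=0\quad(1\le i\le N),\qquad\int_{\mathbb T}ge^{z_*}U=0.$$

The ridge operator then takes the same value at $v$ and $v_*$. By symmetry, $\int ge^{z_*}=0$ and $\mathcal G_\kappa(v_*)(0)=0$.

On $[\alpha,\alpha']$ we have $-ge^{z_*}\ge c$. For small $\kappa$, this holds because $-ge^{z_*}=y/t+O(e^{-c/\kappa})$. For the remaining $\kappa$, it follows by compactness from the classical fact that $\mathcal K'<0$ on $(0,\pi)$. The denominator in (3.2) is at most $C$, and so

$$2\varepsilon\ge|\mathcal G_\kappa(v)(0)|\ge c\int_\alpha^{\alpha'}(e^{\rho U}-1-\rho U)\ge c\rho^2h\ge ck^{-5}.$$

Since $\kappa^{-1/2}\le R_0\ell$, this forces $N\ge c\varepsilon^{-1/5}$ when $\varepsilon_0$ is small. □

### B.4 Theorem 4.2

Fix $A'\in(\varepsilon,A)$ and $\delta=\min\{(A'-\varepsilon)/4,\,1/2\}$. Apply Lemma B.1 with $\ell=1$, so that $k\asymp(\kappa\log(1/\kappa))^{-1/2}$.

We have $\varphi(1)=1$. For a binomial variable $J$ with mean $\mu$, we have $\mathbb E(1+J)^{-1}\le1/\mu$. Therefore $\varphi(1-\Gamma/k)\le16/\Gamma$. Fix $\Gamma$ so large that $48A'/\Gamma\le\delta$.

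Take $D=\lfloor c\sqrt k\rfloor$, and suppose that $N+1\le4^D$. The last two terms in (B.2) then tend to zero with $\kappa$. For small $\kappa$, we get $|P|\le C$ on $[0,1]$ and

$$P(1)\ge\delta,\qquad P(1-\Gamma/k)\le-\delta.$$

Markov's inequality for polynomials gives $2\delta\le CD^2\Gamma/k$, which is false for small $c$. Hence $N+1>4^D$. □

## Appendix C Approximation of elementary functionals

**Reduction to one output point.** By (3.3), it suffices to approximate $\mathcal G_\kappa(v)(x)$ at $p=O(1/\kappa\varepsilon)$ equispaced points and to use hat functions as trunk networks. Fix one such point.

Let $\mathbf v=T_mv$ with $m\asymp1/\kappa\varepsilon$, and let $K=T_m\mathcal S$. In (3.2), replace $v$ by its piecewise linear interpolant minus the mean of that interpolant. By (3.3), this changes $F$ by $O(\varepsilon)$. Each $z(y)$ is now an affine function of $\mathbf v$, and its gradient has $\ell^1$ norm at most $\pi/\kappa$.

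In this appendix and the next, we rescale $y$ so that the circle has length $\mathsf L=C\kappa^{-1/2}$ and

$$z''\ge-1,\qquad|(z-\bar z)''|\le1$$

for any two inputs. The ratio $F$ is unchanged. The first inequality has two consequences.

- **(Z1)** On an interval of length $h$, the function $z$ exceeds its larger endpoint value by at most $h^2/8$.
- **(Z2)** For every $y_0$, the inequality $z(y)\ge z(y_0)-(y-y_0)^2/2$ holds on at least one side of $y_0$.

**A norm.** Let $\eta\in(0,1]$ be an absolute constant, fixed in Lemma C.3. For a function $f$ on $E\subset K$, let $\|f\|_E$ be the infimum of all $V$ such that $f$ is a uniform limit on $E$ of finite sums

$$\sum_jc_je^{i\boldsymbol\xi_j\cdot\mathbf v}\quad\text{with}\quad\sum_j|c_j|\,(1+\eta\kappa|\boldsymbol\xi_j|_1)\le V.$$

This norm is submultiplicative and lower semicontinuous under uniform limits. Power series and integrals of continuous families can therefore be estimated term by term. For $\chi\in C_c^\infty(\mathbb R)$, $\rho\ge\eta$ and $z_0\in\mathbb R$, Fourier inversion gives

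$$\big\|\chi\big((z(y)-z_0)/\rho\big)\big\|_K\le C\int(1+|\omega|)\,|\hat\chi(\omega)|\,d\omega,\tag{C.1}$$

with $C$ independent of $\eta$.

**Lemma C.1** (Sampling). *If $f$ is real, $\|f\|_K\le V$ and $V\ge1$, then a ReLU network with one hidden layer and size $(CmV/\kappa\varepsilon)^C$ approximates $f$ on $K$ to within $C\varepsilon$.*

*Proof.* Take a finite sum within $\varepsilon$ of $f$, with weighted coefficient sum at most $2V$. Delete the frequencies with $|\boldsymbol\xi|_1>L:=V/(\eta\kappa\varepsilon)$, at a cost of $2\varepsilon$. The real part of what remains is at most $2V$ times an average of $L$-Lipschitz functions $\cos(\boldsymbol\xi\cdot\mathbf v+\theta)$.

Apply Hoeffding's inequality on a net of $K$ with mesh $\varepsilon/VL$. It shows that $C(V/\varepsilon)^2m\log(CVL/\varepsilon)$ sampled cosines reproduce this function to within $C\varepsilon$. Finally, replace each cosine by a piecewise linear interpolant of accuracy $\varepsilon/V$. □

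The *spread* of $E$ on an arc $I$ is the supremum of $|z(y)-\bar z(y)|$ over $y\in I$ and pairs of inputs in $E$.

**Lemma C.2** (Localization). *Let $\rho\ge\eta$ and $\Gamma\ge1$, and let $E$ have spread at most $\Gamma\rho$ on $I$. There is a finite partition of unity $\theta_j\ge0$ on $E$ such that each set $E_j=\{\theta_j>0\}$ has spread at most $3\rho$ on $I$, and*

$$\sum_j\|\theta_j\|_E\le\Gamma^2e^{C(1+|I|/\sqrt\rho)}.$$

*Moreover, $\|\sum_j\theta_jf_j\|_E\le\max_j\|f_j\|_{E_j}\sum_j\|\theta_j\|_E$ for functions $f_j$ on $E_j$.*

*Proof.* Divide $I$ at equispaced nodes $y_0,\dots,y_q$, where $q=\lceil|I|/\sqrt\rho\rceil$. Take $0\le\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. For integer vectors $\mathbf n$, put

$$\theta_{\mathbf n}=\prod_{i=0}^q\chi\big(z(y_i)/\rho-n_i\big).$$

Each has norm at most $C^{q+1}$ by (C.1).

Fix an input in $E$, with function $\bar z$. If $\theta_{\mathbf n}$ is not zero on $E$, the sequence $n_i-\bar z(y_i)/\rho$ is bounded by $\Gamma+1$ and has second differences bounded by 5. There are at most $(2\Gamma+3)^2\,11^{q-1}$ such $\mathbf n$.

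Two inputs in $E_{\mathbf n}$ differ by at most $2\rho$ at the nodes, and hence by at most $3\rho$ on $I$. For the last assertion, multiply the sums approximating $f_j$ by $\theta_j$, which vanishes outside $E_j$. □

**Lemma C.3** (Functionals of an arc). *Let $E$ have spread at most $\Gamma$ on $I$, where $\Gamma\ge1$. For $\lambda\in\mathbb R$, put $\mu=\int_Ie^{z-\lambda}$ and $\mu^g=\int_Ige^{z-\lambda}$. Then the functions $\mu^g/\mu$, $e^{-\mu}$ and $\mu^ge^{-\mu}$ have norm at most $\Gamma^2e^{C(1+|I|)}$ on $E$.*

*Proof.* By Lemma C.2 with $\rho=\eta$, it suffices to bound the norms by $C$ on a set of spread at most $3\eta$. Fix an input in that set, with corresponding $\bar z$ and $\bar\mu$.

Let $\chi_0\in C_c^\infty$ equal one on $[-3,3]$. Apply (C.1) to the functions $\eta^{-1}(e^{\eta s}-1)\chi_0(s)$, which form a bounded family in $C_c^\infty$. This gives $\|e^{z(y)-\bar z(y)}-1\|\le C\eta$. We fix $\eta$ so that this bound is at most $1/2$.

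Then $\mu=\bar\mu(1+\delta)$ with $\|\delta\|\le1/2$, and $\|\mu^g\|\le C\bar\mu$. The geometric and exponential series give $\|1/\mu\|\le2/\bar\mu$ and $\|e^{-\mu}\|\le e^{-\bar\mu/2}$. All three bounds follow. □

**Lemma C.4** (A polynomial reciprocal). *For each $n\ge1$, there is a polynomial $a_n$ of degree less than $n$ whose absolute coefficients sum to at most $C^n$ and which satisfies, on $[0,1]$,*

$$1-2n^2X\le a_n(X)\le1,\qquad\tfrac14\le(1+n^2X)\,a_n(X)\le4.$$

*Proof.* For $X=\sin^2\theta$ with $0\le\theta\le\pi/2$, define

$$a_n(X)=\frac{\sum_{i=1}^n\sin^2i\theta}{\sin^2\theta\,\sum_{i=1}^ni^2}.$$

Then $a_n(0)=1$ and $0\le a_n\le\min\{1,3/(n^2X)\}$. If $n\theta\le\pi/2$, then $a_n\ge4/\pi^2$. Otherwise $1/\sin\theta<n$, and the numerator equals

$$\frac14\Big(2n+1-\frac{\sin(2n+1)\theta}{\sin\theta}\Big)\ge\frac n4,$$

so that $a_n\ge1/(4n^2X)$. Markov's inequality gives $|a_n'|\le2n^2$. The coefficient bound holds for every polynomial of degree less than $n$ that is bounded by one on $[0,1]$. □

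## Appendix D Proof of the upper bound

We construct an approximation of $F$ with error $C\varepsilon$ and norm at most $e^{C\Psi}$. Since $\log(1/\kappa\varepsilon)\le C\Psi$, Lemma C.1 then completes the proof, after $\varepsilon$ is replaced by $\varepsilon/C$.

Let $R_0$ be a large constant. If $R\le R_0$, Lemma C.3 on the whole circle gives $\|F\|_K\le C\kappa^{-2}e^{C\mathsf L}\le e^{C\ell}$, as required.

Assume from now on that $R\ge R_0$, so that $\mathsf L\asymp R\ell$. Lemma C.2 with $\rho=R^2$ costs a factor $\kappa^{-2}e^{C\ell}$. We may therefore work on a set $E$ of spread at most $3R^2$ on the circle, and all norms below refer to $E$.

**Step 1. A product formula.** Put

$$s=\tfrac1{20}\log R,\qquad b=\lceil s\rceil,\qquad n=\lfloor e^s\rfloor.$$

Divide the circle at nodes $y_i$ into $k$ cells of equal length $h\in[\sqrt s/2,\sqrt s]$, with $k$ a multiple of $b$. Then

$$k/\ell\asymp R/\sqrt s,\qquad k/\ell\ge e^{14s},\qquad\sqrt{k\ell}\asymp\Psi.$$

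Group the cells into blocks $B$ of $b$ consecutive cells. For a level $\lambda\in\mathbb R$, define

$$\mu_B=\int_Be^{z-\lambda},\qquad\omega_B=1-e^{-\mu_B},\qquad\nu_B=e^{-\mu_B}\int_Bge^{z-\lambda},\qquad S=\sum_B\omega_B.$$

Lemma C.3 gives $\|\omega_B\|,\|\nu_B\|\le e^{Cs^{3/2}}\le e^n$. The substitution $\tau=e^{-\lambda}\int e^z$ and direct differentiation give

$$F=\int_{\mathbb R}\sum_B\nu_B\prod_{B'\ne B}(1-\omega_{B'})\,d\lambda,\qquad\sum_B|\nu_B|\le-C\frac{dS}{d\lambda}.\tag{D.1}$$

Restricting the integral to $|\lambda|\le\Lambda:=C/\kappa+\ell$ changes it by at most $C\varepsilon$.

We will truncate the product in (D.1) by inclusion–exclusion. The truncation is accurate only when $S$ is of order $\ell$ or less, so we need a cutoff in $S$ with a small norm.

**Step 2. A rough estimate of $S$.** Take $\chi\in C_c^\infty(\frac12,4)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. Put

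$$H_i=4+\frac{z(y_i)-\lambda}s,\qquad w_i=\sum_{j\ge0}\Big(2^{-j/2}+\frac1b\Big)\chi(2^{-j}H_i),\qquad X=\frac1{6k}\sum_{i=1}^kw_i.$$

Then $0\le w_i\le6$ and $0\le X\le1$. On $E$, each $H_i$ ranges over an interval of length at most $3R^2$. So only $O(\log R)=O(b)$ terms of $w_i$ are nonzero there, and (C.1) gives $\|X\|\le C$. We claim that

$$S\le108kX+ke^{-2s},\qquad X\le e^{5s}S/k.\tag{D.2}$$

Call node $i$ *occupied* if $H_i\ge1$, and in that case put $G_i=\min\{\sqrt{H_i},b\}$. Note that $w_i\ge1/G_i$. Extend the indices periodically.

Given an occupied $i$, choose an occupied $j$ that maximizes $G_j-|j-i|$. Then $|j-i|\le b$, and $G_{j'}\le G_j+|j'-j|$ for every occupied $j'$. By (Z2), on one side of $j$ all nodes with $|j'-j|^2\le G_j^2-1$ are occupied. There are at least $G_j/\sqrt2$ of them, including $j$, and each has $w_{j'}\ge1/(2G_j)$. Thus the nodes within distance $2b$ of $i$ have total weight at least $1/3$.

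Each node is counted in this way by at most six blocks. So at most $18\sum_iw_i=108kX$ closed blocks contain an occupied node. On any other block, (Z1) gives $\omega_B\le\mu_B\le bh\,e^{-3s+s/8}\le be^{-2s}$. This proves the first inequality in (D.2).

If $w_i>0$, then $z(y_i)-\lambda>-7s/2$. By (Z2), we have $z-\lambda\ge-4s$ on an adjacent cell, whose block therefore has $\omega_B\ge e^{-4s}/2$. Each block accounts for at most $b+1$ nodes. Hence $X\le2(b+1)e^{4s}S/k$, which proves the second inequality.

**Step 3. A cutoff.** Put $Y=S\,a_n(X)$ and $Y_*=432k/n^2$. By Lemma C.4 and (D.2),

$$0\le Y\le\min\{S,Y_*\},\qquad\|Y/Y_*\|\le C^n.$$

Since $S\le k$ and $k/\ell\ge e^{14s}$, we also have $n^2X\le e^{7s}S/k\le\sqrt{S/\ell}$. Therefore $Y\ge\sqrt{S\ell}/8$ whenever $S\ge\ell$.

Let $D=\lfloor(Y_*/64\ell)^{1/2}\rfloor$ and $\psi=a_D(Y/Y_*)\in[0,1]$. Lemma C.4 gives

$$1-\psi\le\tfrac1{16}\quad\text{if }S\le2\ell,\qquad\psi\le2^{13}\sqrt{\ell/S}\quad\text{if }S\ge\ell,$$

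and $\log\|\psi\|\le CnD\le C\sqrt{k/\ell}$. With $r=\lceil2^{45}e^2\ell\rceil$, define

$$\Theta=\sum_{i=3r}^{6r}\binom{6r}i\psi^i(1-\psi)^{6r-i}\in[0,1].$$

Then

$$\Theta\le(4\psi)^{3r},\qquad1-\Theta\le(4-4\psi)^{3r},\qquad\log\|\Theta\|\le C\sqrt{k\ell}.\tag{D.3}$$

**Step 4. Truncation.** Let $e_i^B$ be the $i$-th elementary symmetric polynomial in $(\omega_{B'})_{B'\ne B}$, and let $\Pi_B=\sum_{i<r}(-1)^ie_i^B$. The approximation is

$$\widetilde F=\int_{-\Lambda}^{\Lambda}\Theta\sum_B\nu_B\Pi_B\,d\lambda.$$

Since $k\ge r$, we have

$$\|\Pi_B\|\le\sum_{i<r}\frac{(ke^n)^i}{i!}\le\Big(\frac{e^{n+1}k}{r}\Big)^r\le e^{C\ell n}\le e^{C\sqrt{k\ell}}.$$

Together with (D.3), this gives $\|\widetilde F\|\le e^{C\Psi}$.

By Bonferroni's inequalities, $\Pi_B$ differs from the product in (D.1) by at most $e_r^B\le(eS/r)^r$. The product itself is at most $e^{1-S}$. So $\Theta\Pi_B$ differs from the product by at most

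$$e^{1-S}(1-\Theta)+\Theta\,(eS/r)^r.$$

The first term is at most $e\,4^{-3r}$ for $S\le2\ell$, and at most $e^{1-S}$ otherwise. The second term is at most $e^{-r}$ for $S\le\ell$. For $S\ge\ell$, it is at most

$$\Big(\frac{2^{45}e\,\ell}{r}\Big)^r\Big(\frac\ell S\Big)^{r/2}\le e^{-r}\Big(\frac\ell S\Big)^2.$$

These bounds depend only on $S$, and their integral over $S\in(0,\infty)$ is at most $Ce^{-\ell}$. The inequality in (D.1) converts the integral in $\lambda$ into this integral in $S$. Hence $|\widetilde F-F|\le C\varepsilon$. □

## Appendix E Proof of Theorem 4.4

**(a)** Use the reduction to one output point from Appendix C, without rescaling. For $\delta=c\varepsilon$,

$$F=\frac1\delta\Big(\log\int(1+\delta g)e^z-\log\int e^z\Big)+O(\delta).$$

Freeze $z$ on each of $n=O(1/\kappa\varepsilon^2)$ equal cells. By (3.3), each logarithm is then within $O(\varepsilon^2)$ of an expression $\lambda_*=\log\sum_{i=1}^ne^{\zeta_i}$. The $\zeta_i$ are affine in $\mathbf v$ and bounded by $C(1/\kappa+\ell)$. For $\Lambda\ge|\lambda_*|$,

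$$\int_{-\Lambda}^{\Lambda}\Big(1-\sum_i\min\{1,e^{\zeta_i-\lambda}\}\Big)_+d\lambda=\Lambda-1-\lambda_*+e^{\lambda_*-\Lambda}.$$

Indeed, the integrand vanishes for $\lambda\le\lambda_*$ and equals $1-e^{\lambda_*-\lambda}$ otherwise.

Take $\Lambda=C(1/\kappa+\ell)$. Replace the integral by a Riemann sum, and replace $\min\{1,e^{(\cdot)}\}$ by a piecewise linear interpolant. This computes $\lambda_*$ to within $O(\varepsilon^2)$ with two hidden ReLU layers. The size and the parameters are bounded by $V=(C/\kappa\varepsilon)^C$.

To bound the parameters by one, we use scaling and duplication as in Appendix 6.A of Shin et al. (2024). Divide the hidden weights by $V$ and the biases of hidden layer $j$ by $V^j$. Compensate in the output weights, and replace each neuron of the last hidden layer by $\lceil V^3\rceil$ copies. Output biases are produced by constant neurons. The trunk networks are treated in the same way. □

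**(b)** Here $\Phi''\ge\mu:=1/t-M_1>0$ in (3.1). So $\Phi'$ has a unique zero $y_*(x)$, which satisfies $|y_*|\le tM_0$ and is $M_1/\mu$-Lipschitz in $x$.

Integration by parts shows that $(y-y_*)\Phi'(y)$ has mean $2\kappa$ under the probability density proportional to $e^{-\Phi/2\kappa}$. Hence $(y-y_*)^2$ has mean at most $2\kappa/\mu$, and

$$|\mathcal G_\kappa(v)(x)+y_*/t|\le C\sqrt\kappa.$$

Let $h=2\pi/m$, let $x$ be a sensor, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Then

$$h\sum_{|jh|\le tM_0+1}\operatorname{clip}\Big(\frac{jh/t+v(x+jh)}h\Big)=-2y_*(x)+O(h),$$

because every term with $|jh-y_*|\ge h/\mu$ equals the sign of $jh-y_*$. Each term uses one sensor and two ReLU neurons. Interpolating in $x$ with hat functions gives a shallow DeepONet of size $O(m^2)$ and error $O(1/m+\sqrt\kappa)$. Take $m=\lceil C/\varepsilon\rceil$. □
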